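# Multiply robust quantile estimation with outliers and arbitrary patterns of data missing at random

Claude

*Autonomous unpublished manuscript*

**Summary.** Quantiles protect against outliers, and multiply robust methods protect against wrong working models. We determine how far both protections can be had when several variables are missing at random. Suppose that the conditional probability of a complete case is at least a known $\varepsilon\ne1/2$, that one of $N\ge2$ fully specified working models is correct, and that an unknown fraction $\eta$ of the $n$ observations is contaminated. For a quantile of a response with density bounded above and below, the minimax error, in the worst case over missingness patterns and working models, is of order
$$\min\big[1,\ n^{-1/2}+\{\eta+\log(N)/n\}^{\alpha(\varepsilon)}\big].$$
Thus $N$ working models cost as much as $\log N$ outliers. The exponent is explicit. It equals 1 for $\varepsilon>1/2$, is below 1 for $\varepsilon<1/2$, and tends to $1/2$ as $\varepsilon\to0$. For each fixed family of patterns, the attainable exponents for bounded moments are exactly those with which the observed data law determines the full data law in total variation. The upper bound extends to quantile regression with bounded covariates under a curvature condition. The estimator needs a known dominating measure, and we do not claim that it is efficiently computable.

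*Keywords*: Contamination; Minimax rate; Missing data; Multiple robustness; Non-monotone missingness; Quantile regression

## 1. Introduction

A main reason for reporting a median is that a fraction $\eta$ of gross errors moves it by only $O(\eta)$ (Huber, 1964). With incomplete data there is a second danger, because the analyst must model the missingness mechanism or the data distribution. Multiply robust estimators accept several models of each kind and need only one to be correct (Han and Wang, 2013; Chan and Yam, 2014).

Han *et al.* (2019) developed such estimators for marginal and conditional quantiles. They treated one incompletely observed block of variables, and regarded the extension to missing responses together with missing covariates as straightforward. They kept the number of working models fixed and raised the effect of increasing it as a problem for future work. Outliers motivated their study but did not enter its theory.

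For one incomplete block, and for related treatment effect problems, the cost of a large class of nuisance models is now largely understood. Liu *et al.* (2023) obtained root-$n$ estimation when either nuisance function is sufficiently sparse. Gu *et al.* (2026) and Gu (2026) showed that a general function class costs its squared stochastic error, which is $\log(N)/n$ for $N$ candidates. These arguments use a bias that is bilinear in two nuisance functions.

For general patterns, identification under missingness at random (MAR) was studied by Gill *et al.* (1997), and inverse probability weighting by Sun and Tchetgen Tchetgen (2018). The augmented estimator requires the inverse of an information operator (Robins *et al.*, 1994; Tsiatis, 2006). Berrett (2024) and Xu *et al.* (2025) gave tractable approximations to efficient estimators, mainly for more restrictive mechanisms. Chérief-Abdellatif and Näf (2026) and Zou *et al.* (2026) studied density estimation under general MAR. Ma *et al.* (2024) obtained minimax rates under contamination of data that are missing completely at random. To our knowledge, none of this literature gives the cost of outliers, or of many working models, under general MAR.

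We determine both costs. Let $\varepsilon$ bound the probability of a complete case from below. Put $\alpha(\varepsilon)=1$ for $\varepsilon\ge1/2$, and otherwise
$$\alpha(\varepsilon)=\frac12+\min_{\sigma>0}\frac1{2\sigma}\operatorname{arsinh}\left\{\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^{1/2}\cosh\sigma\right\}.\tag{1}$$
For $\varepsilon\neq1/2$, and under the conditions of Section 3, we construct an estimator with error $O[n^{-1/2}+\{\eta+\log(N)/n\}^{\alpha(\varepsilon)}]$. It does not use $\eta$, and the wrong models need not be close to the truth in any sense. The rate cannot be improved in the worst case over patterns and working models.

One consequence is that the two kinds of robustness can conflict. A single correct model gives error $O(n^{-1/2}+\eta)$ for every pattern. If we know only that one of two models is correct, this rate can be impossible. It is already impossible with three incomplete variables when $\varepsilon<1/4$.

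Section 2 describes the estimator and Section 3 states the results. Section 4 gives examples and Section 5 discusses limitations. Proofs are in Appendix A.

## 2. The method proposed

### 2.1. Setting and a review of augmented weighting

The full data $L=(V,Z_1,\ldots,Z_d)$ take values in a product of standard Borel spaces, and $V$ is always observed. For $r\subseteq[d]=\{1,\ldots,d\}$ write $L_r=(V,(Z_j)_{j\in r})$. An observation is $O=(R,L_R)$, where $R$ is either $[d]$ or a member of a given family $\mathcal R$ of incomplete patterns. Sums over $r$ include $[d]$ unless they are restricted to $\mathcal R$.

Fix $\varepsilon\in(0,1)$. A *mechanism* $\pi$ consists of non-negative functions $\pi_r(L_r)=P(R=r\mid L)$ such that, everywhere,
$$\sum_r\pi_r(L_r)=1,\qquad \pi_{[d]}(L)\ge\varepsilon .\tag{2}$$
A *pair* $(F,\pi)$ is a law $F$ for $L$ together with a mechanism. It induces a law $P_{F,\pi}$ for $O$. We write $Fh=\int h\,dF$ and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

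There are $N=J+K$ working models: $J$ mechanisms and $K$ conditional laws of $Z$ given $V$. They are fully specified for now; corollary 1 allows unknown parameters. Fix a $\sigma$-finite measure $\lambda$. Let $\mathcal M_l$ be the set of pairs with $F\ll\lambda$ for which the $l$th model is correct. Empty sets $\mathcal M_l$ are discarded.

The information operator of a pair is
$$Mg=\sum_r\pi_r\,g_r,\qquad g_r=E_F(g\mid L_r).$$
It is self-adjoint on $L_2(F)$, with $\varepsilon\le M\le1$ and $M1=1$. It is a contraction on $L_1(F)$ and $L_\infty(F)$. The augmented weighting estimator of $Fh$ averages $g_R(L_R)$, where $g=M^{-1}h$ is computed under a working pair.

The difficulty is that a bound on $h$ need not give a bound on $g$. We call $\alpha\in[1/2,1]$ *admissible*, with constant $C_0\ge1$, if
$$E_F\{|g|\,I(|g|>C_0t^{\alpha-1})\}\le C_0t^\alpha,\qquad g=M^{-1}h,\tag{3}$$
for every pair, every $h$ with $|h|\le1$ and every $t\in(0,1]$. Theorem 2 supplies admissible values.

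### 2.2. Estimation of bounded moments

Fix $h$ with $|h|\le1$ and an admissible $\alpha$. For $t\in(0,1]$ put $T=C_0t^{\alpha-1}$ and $C_1=96/\varepsilon^2$. For a function $D$ of the observed data, and $P=P_{F,\pi}$, define
$$\ell_{\pm1}(F,\pi;D)=\pm\frac{PD-Fh}{C_1T}-t,\qquad \ell_0(F,\pi;D)=\frac{PD^2-C_1}{C_1T^2}.$$
These measure upward bias, downward bias and variance.

We keep a probability vector of $3N$ positive rational weights $w_{ls}$, for $l\le N$ and $s\in\{-1,0,1\}$. Initially they are equal. Steps 1 and 2 are carried out for $i=1,\ldots,n$.

*Step 1*: choose functions $D$ and $U_{ls}$ such that, everywhere,
$$|D|\le T,\qquad 0<U_{ls}\le2,\qquad \sum_{l,s}w_{ls}/U_{ls}\le1,\tag{4}$$
and
$$P_{F,\pi}U_{ls}+\ell_s(F,\pi;D)\le1\quad\text{for all } l,\ s\text{ and }(F,\pi)\in\mathcal M_l.\tag{5}$$
Lemma 3 shows that a solution exists. One solution is fixed in advance for each rational $w$, so there is no measurability problem. Call the current solution $D_i,U_{i,ls}$.

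*Step 2*: observe $O_i$. Replace $w$ by the first rational probability vector, in a fixed enumeration, whose entries are at least $e^{-1/n}w_{ls}/U_{i,ls}(O_i)$.

At the end put $\hat\mu_t=n^{-1}\sum_iD_i(O_i)$.

*Step 3*: compute $\hat\mu_t$ for every $t_k=2^{-k}$, $k\ge0$, with $t_k^\alpha\ge n^{-1/2}$. Let $I_k$ be the closed interval $\hat\mu_{t_k}\pm2C_2t_k^\alpha$, where $C_2=(4C_1+2)C_0$. The estimator $\hat\mu$ is the midpoint of the last non-empty intersection $I_0\cap\cdots\cap I_k$, truncated to $[-1,1]$.

### 2.3. Marginal quantiles and quantile regression

Let the response $Y$ and the regressors $\mathbf X$ be known functions of $L$. For $\tau\in(0,1)$, the target $\boldsymbol\beta_0$ is the zero, in a compact convex set $\mathcal B$, of
$$\Psi(\boldsymbol\beta)=E_F[\mathbf X\{I(Y<\mathbf X^{\mathrm T}\boldsymbol\beta)-\tau\}].$$
Taking $\mathbf X=1$ gives the marginal quantile $q_0$. With $c_1,c_2$ as in condition 3 below, put $\varrho=1-c_1^2/(2c_2^2)$.

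*Step 4*: form disjoint batches of sizes $n_k=\lfloor n(1-\varrho^{1/2})\varrho^{k/2}\rfloor$, and start at any $\boldsymbol\beta\in\mathcal B$. For $k=n-1,\ldots,0$, estimate each component of $\Psi(\boldsymbol\beta)$ from batch $k$ by steps 1–3, using 0 if the batch is empty. Round the estimates to multiples of $1/n$. Then replace $\boldsymbol\beta$ by the projection of $\boldsymbol\beta-c_1c_2^{-2}\hat\Psi(\boldsymbol\beta)$ on $\mathcal B$. The final value is $\hat{\boldsymbol\beta}$.

### 2.4. Some remarks

By inequality (5), a large bias or variance makes a weight of the correct model grow. The weights are bounded by 1, so this can happen only to a total extent of about $\log N$. Since $U_{ls}\le2$, one outlier can at worst roughly halve a weight. This is why $\log N$ and the number of outliers enter in the same way.

Several ingredients have precedents. Averaging sequentially updated estimating functions appears in van der Laan and Lendle (2014). Steps 1 and 2 adapt defensive forecasting (Vovk *et al.*, 2005) and the minimax argument of Lattimore and György (2021), with a test function in the style of Le Cam (1986). The link between convex models and double robustness is discussed by Ying (2024). Step 3 is the method of Lepski (1990).

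## 3. Theoretical results

### 3.1. Upper bounds

We use the following conditions.

*Condition 1.* The true pair $(F,\pi)$ belongs to $\mathcal M_l$ for some $l\le N$, where $N\ge2$.

*Condition 2.* The observations are independent with common law $\tilde P$, and $\mathrm{TV}(\tilde P,P_{F,\pi})\le\eta$.

*Condition 3.* $\|\mathbf X\|\le1$ and, for known $0<c_1\le c_2$ and all $\boldsymbol\beta\in\mathcal B$,
$$(\boldsymbol\beta-\boldsymbol\beta_0)^{\mathrm T}\Psi(\boldsymbol\beta)\ge c_1\|\boldsymbol\beta-\boldsymbol\beta_0\|^2,\qquad\|\Psi(\boldsymbol\beta)\|\le c_2\|\boldsymbol\beta-\boldsymbol\beta_0\|.$$

Condition 2 includes Huber's model $\tilde P=(1-\eta)P_{F,\pi}+\eta Q$, with $Q$ arbitrary. The inequalities in condition 3 hold if $E(\mathbf X\mathbf X^{\mathrm T})$ is non-singular and the conditional density of $Y$ is bounded above and below on $\{\mathbf X^{\mathrm T}\boldsymbol\beta:\boldsymbol\beta\in\mathcal B\}$. The errors may be heteroscedastic. Write
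$$r_n=n^{-1/2}+\{\eta+\log(N)/n\}^\alpha .$$

Our first result applies to each family of patterns separately.

**Theorem 1.** Fix the sample space, $\mathcal R$, $\varepsilon$ and $\alpha\in[1/2,1]$. The following statements are equivalent.

(a) The exponent $\alpha$ is admissible.

(b) For some $C$ and any two pairs, $\mathrm{TV}(F,F')\le C\,\mathrm{TV}(P_{F,\pi},P_{F',\pi'})^\alpha$.

(c) For some $C$ the following holds. For every $n$, $\lambda$, list of working models and $h$ with $|h|\le1$, there is an estimator, not depending on $\eta$, with $E|\hat\mu-Fh|\le Cr_n$ under conditions 1 and 2.

Under (a), the estimator of steps 1–3 satisfies (c), with $C$ depending only on $\varepsilon$ and $C_0$.

**Theorem 2.**

(a) If $\varepsilon\ne1/2$, then $\alpha(\varepsilon)$ is admissible for every sample space and every $\mathcal R$, with $C_0$ depending only on $\varepsilon$. If $\varepsilon=1/2$, every $\alpha\in[1/2,1)$ is admissible.

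(b) If $\mathcal R$ is a union of two chains under inclusion, then $\alpha=1$ is admissible for every $\varepsilon$, with $C_0$ depending only on $\varepsilon$.

**Theorem 3.** If $\alpha$ is admissible and conditions 1–3 hold, then $E\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|\le Cr_n$. The constant depends only on $\varepsilon$, $C_0$, $c_1$, $c_2$ and the dimension and diameter of $\mathcal B$.

**Corollary 1.** Suppose instead that each working model has a parameter in the unit ball of $\mathbb R^m$, and that one model is correct at some parameter value. Assume that

(a) $F\ll\lambda=\lambda_V\otimes\lambda_Z$, and the working conditional laws have $\lambda_Z$-densities;

(b) the true mechanism and all working mechanisms satisfy expression (2);

(c) each working conditional law, of $Z$ given $V$ or of $R$ given $L$, is Lipschitz in its parameter in total variation, with constant $B\ge1$, uniformly in the conditioning value.

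If $\alpha$ is admissible and conditions 2 and 3 hold, there is an estimator satisfying the bound of theorem 3 with $\log N$ replaced by $\log N+m\log(3Bn)$.

Since $\alpha(\varepsilon)>1/2$, any fixed collection of such models gives a root-$n$ multiply robust estimator from uncontaminated data, whatever the patterns.

### 3.2. Lower bounds

Consider the marginal quantile of a response $Y\in[0,1]$ whose density lies between $1/2$ and $3/2$. For a given problem, take the infimum over estimators of the supremum of $E|\hat q-q_0|$. The supremum is over pairs satisfying condition 1 and over Huber contaminations at level $\eta\le1/2$. The estimator may know $\eta$.

Let $\mathfrak R$ be the supremum of this minimax risk over sample spaces, responses, measures $\lambda$, families $\mathcal R$ and lists of $J$ mechanisms and $K$ conditional laws. Put $t=\min\{1,\eta+\log(N)/n\}$.

**Theorem 4.** Let $N=J+K\ge2$.

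(a) If $\varepsilon\ne1/2$, there are $c,C>0$, depending only on $\varepsilon$ and $\tau$, such that
$$c\,\{n^{-1/2}+t^{\alpha(\varepsilon)}\}\le\mathfrak R\le C\,\{n^{-1/2}+t^{\alpha(\varepsilon)}\}.$$

(b) If $\varepsilon<1/2$ and $\alpha'>\alpha(\varepsilon)$, a lower bound $c(n^{-1/2}+t^{\alpha'})$ holds with one fixed $d$ and $\mathcal R=\{\{1\},\ldots,\{d\}\}$. Here $d$ and $c$ also depend on $\alpha'$. If $\varepsilon<1/4$, such a bound holds with $d=3$ for some $\alpha'<1$.

(c) For every $\varepsilon$, a lower bound $c(n^{-1/2}+t)$ holds when only the response can be missing.

## 4. Examples

The three scenarios of Han *et al.* (2019) have $d=1$ and $\mathcal R=\{\emptyset\}$. If the response and one block of covariates can be missing separately, then $\mathcal R=\{\emptyset,\{1\},\{2\}\}$, which is a union of two chains. Monotone dropout gives a single chain. In all these cases theorem 3 yields the rate $n^{-1/2}+\eta+\log(N)/n$.

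A third variable changes the answer. Suppose that a subject supplies either all of three measurements or just one, and that $\varepsilon=0.1$. The construction in Appendix A.6, with $A=2$ and $B=5$, gives a lower bound with exponent $\log_{10}\{(9+\sqrt{41})/2\}\approx0.89$.

Table 1 shows the worst case over patterns. By theorem 4, the root-$n$ rate is attainable exactly when $n\eta+\log N=O(n^{1-1/\{2\alpha(\varepsilon)\}})$.

**Table 1.** Worst case exponents, rounded to two decimals

| $\varepsilon$ | $>0.5$ | 0.25 | 0.10 | 0.01 |
|---|---|---|---|---|
| $\alpha(\varepsilon)$ | 1 | 0.87 | 0.74 | 0.58 |
| Largest order of $n\eta+\log N$ for a root-$n$ rate | $n^{0.50}$ | $n^{0.43}$ | $n^{0.32}$ | $n^{0.13}$ |

## 5. Discussion

Under our conditions, multiply robust quantile estimation is possible for every MAR pattern. Its accuracy is governed by how stably the observed data law determines the full data law.

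The results have limits. Step 1 is an infinite dimensional convex problem, so the estimator shows what is attainable and is not a ready algorithm. We give risk bounds but no limiting distribution. In theorem 4, part (a), the least favourable number of variables may depend on $t$; part (b) fixes it at an arbitrarily small loss in the exponent. At $\varepsilon=1/2$ the rate is determined only up to an arbitrarily small power. Finally, theorem 1 characterizes the attainable exponents for each $\mathcal R$, but we have not computed them for every family.

## Appendix A

For laws with densities $p,q$, let $\Delta(P,Q)=\int(p-q)^2/(p+q)$. This lies between $\int(\sqrt p-\sqrt q)^2$ and twice that quantity, so
$$\Delta(P,P')\le4\{\Delta(P,Q)+\Delta(P',Q)\}.\tag{6}$$
Also $(p-q)^2/(p+q)\ge p-3q$, so
$$Pf\le3Qf+b\,\Delta(P,Q)\qquad\text{if }0\le f\le b.\tag{7}$$

### A.1. Comparison of two pairs

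**Lemma 1.** Let the pairs $(F,\pi)$ and $(F',\pi')$ have observed laws $P$ and $P'$. Write $dF=(1-a)\,d\bar F$ and $dF'=(1+a)\,d\bar F$, where $\bar F=(F+F')/2$. Let $\bar M$ be the operator of $\bar F$ and $\bar\pi=(\pi+\pi')/2$. Then, with norms taken under $\bar F$,
$$\|\bar Ma\|_1\le\mathrm{TV}(P,P').\tag{8}$$
Moreover, both $\Delta(F,F')$ and $\sum_r\int|\pi_r-\pi_r'|\,d|F-F'|$ are at most $2\Delta(P,P')/\varepsilon$.

*Proof.* Write $\pi_r=\bar\pi_r(1-b_r)$ and $\pi_r'=\bar\pi_r(1+b_r)$, so that $\sum_r\bar\pi_rb_r=0$. Put $a_r=E_{\bar F}(a\mid L_r)$. The observed densities on pattern $r$, relative to the law of $L_r$ under $\bar F$, satisfy
$$p_r'-p_r=2\bar\pi_r(a_r+b_r),\qquad p_r'+p_r=2\bar\pi_r(1+a_rb_r)\le4\bar\pi_r.$$
Summing the first identity over $r$ gives $2\bar Ma$, which proves inequality (8).

Put $\|b\|^2=\sum_r\bar F(\bar\pi_rb_r^2)$. Since $\sum_r\bar F(\bar\pi_ra_rb_r)=\bar F(a\sum_r\bar\pi_rb_r)=0$,
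$$\Delta(P,P')\ge\sum_r\bar F\{\bar\pi_r(a_r+b_r)^2\}\ge\varepsilon\|a\|_2^2+\|b\|^2 .$$
The two remaining quantities are $2\|a\|_2^2$ and $4\sum_r\bar F(\bar\pi_r|b_ra|)\le4\|a\|_2\|b\|$. Both bounds follow. ∎

**Lemma 2.** Assume inequality (3). For each pair $(F',\pi')$ there is a function $D$ with $|D|\le T$ such that
$$\ell_s(F,\pi;D)\le\Delta(P_{F,\pi},P_{F',\pi'})/16$$
for every pair $(F,\pi)$ and every $s$.

*Proof.* Compute $g=M^{-1}h$ under $(F',\pi')$, and put $g^T=gI(|g|\le T)$. On pattern $r$, let $D$ be a version $D_r$ of $E_{F'}(g^T\mid L_r)$ that is bounded by $T$ everywhere. Put $h^T=\sum_r\pi_r'D_r$. Since $M$ contracts $L_1(F')$, inequality (3) gives $F'|h^T-h|\le Tt$.

Write $P=P_{F,\pi}$ and $\Delta=\Delta(P,P_{F',\pi'})$. Both mechanisms sum to 1, so
$$\sum_rF'\{(\pi_r-\pi_r')D_r\}=\sum_rF'\{(\pi_r-\pi_r')g^T\}=0.$$
Hence
$$PD-Fh=F(h^T-h)+\sum_r\int(\pi_r-\pi_r')D_r\,d(F-F').$$
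As $|h^T-h|\le2T$, inequality (7) and lemma 1 give $|PD-Fh|\le3Tt+6T\Delta/\varepsilon$. Also $P_{F',\pi'}D^2\le F'g^2\le\varepsilon^{-2}$, so inequality (7) gives $PD^2\le3\varepsilon^{-2}+T^2\Delta$. The choice of $C_1$ completes the proof. ∎

### A.2. Feasibility of step 1

**Lemma 3.** Under inequality (3), constraints (4) and (5) have a solution for every positive probability vector $w$.

*Proof.* First, each set $\{(P_{F,\pi},Fh):(F,\pi)\in\mathcal M_l\}$ is convex. This is clear if the model specifies $\pi$. If it specifies the law of $Z$ given $V$, a mixture of pairs $(F^i,\pi^i)$ with weights $\gamma_i$ is represented by
$$F=\sum_i\gamma_iF^i,\qquad\pi=\sum_i\gamma_i\frac{dF^i_V}{dF_V}(V)\,\pi^i .$$
Choosing versions for which the coefficients sum to 1 everywhere makes $\pi$ satisfy expression (2).

The observed laws in question are dominated by one finite measure $\Lambda$. Let $\mathcal U$ be the set of $(D,U)$ satisfying constraints (4) almost everywhere. These constraints imply $U_{ls}\ge w_{ls}$. Thus $\mathcal U$ is closed, bounded and convex in $L_2(\Lambda)^{3N+1}$, and hence is weakly compact. Each left-hand side of inequality (5) is convex and norm continuous on $\mathcal U$, and hence is weakly lower semicontinuous.

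By compactness it suffices to satisfy finitely many of the inequalities (5). For finitely many lower semicontinuous convex functions $\phi_i$ on a compact convex set, the minimax theorem states that $\min\max_i\phi_i=\max_\gamma\min\sum_i\gamma_i\phi_i$, where $\gamma$ ranges over probability vectors (Sion, 1958). It therefore suffices to satisfy any one convex combination of the inequalities. By the first paragraph, we may assume that this combination uses a single pair in $\mathcal M_l$ for each $(l,s)$. Let its observed law be $P_{ls}$.

Put $Q=\sum w_{ls}P_{ls}$ and $U_{ls}=2q/(q+p_{ls})$, with $U_{ls}=1$ where $q=0$. Then $\sum w_{ls}/U_{ls}=1$ and
$$P_{ls}U_{ls}=1-\Delta(P_{ls},Q)/2.$$
Let $P'$ be the law among the $P_{ls}$ that minimizes $\Delta(\cdot,Q)$. By inequality (6), $\Delta(P_{ls},P')\le8\Delta(P_{ls},Q)$. Lemma 2, applied to the pair that gives $P'$, yields a $D$ whose loss at index $(l,s)$ is at most $\Delta(P_{ls},Q)/2$. Every term of the combination is therefore at most 1.

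Finally, set $D=0$ and $U_{ls}=1$ on the null set where constraints (4) fail. ∎

### A.3. Proof of theorem 1

*Part (a) implies part (c).* First fix $t\in(0,1]$ with $t\ge\eta+\log(9N)/n$. Let $(F,\pi)\in\mathcal M_l$ be the true pair. Write $P=P_{F,\pi}$ and $\ell_{is}=\ell_s(F,\pi;D_i)$. Constraints (4) and (5) and condition 2 give
$$\tilde PU_{i,ls}\le1-\ell_{is}+2t\le\exp(2t-\ell_{is}).$$
Thus the partial products of $U_{i,ls}(O_i)\exp(\ell_{is}-2t)$ form a non-negative supermartingale. The final weight is at most 1, so step 2 gives $\prod_iU_{i,ls}(O_i)\ge1/(9N)$. Hence $E\exp\{\sum_i(\ell_{is}-2t)\}\le9N$. By Markov's inequality,
$$n^{-1}\sum_i\ell_{is}\le3t+\zeta_s/n,\qquad\text{where }\zeta_s\ge0\text{ and }P(\zeta_s>x)\le e^{-x}.\tag{9}$$

Take $s=\pm1$ and use $|\tilde PD_i-PD_i|\le2Tt$. We obtain
$$\Big|n^{-1}\sum_i\tilde PD_i-Fh\Big|\le C_2t^\alpha+C_1T(\zeta_1+\zeta_{-1})/n.$$
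Next, $T^2/n\le T^2t\le C_0^2$, because $\alpha\ge1/2$. Taking $s=0$ in inequality (9) gives
$$n^{-1}\sum_iE(\tilde PD_i^2)\le C_1+C_1T^2(3t+1/n)+T^2t\le C.$$
The martingale average $n^{-1}\sum_i\{D_i(O_i)-\tilde PD_i\}$ therefore has second moment at most $C/n$. Combining these bounds,
$$|\hat\mu_t-Fh|\le C_2t^\alpha+\xi_t,\qquad E\xi_t^2\le C/n.\tag{10}$$

Let $k^*$ be the largest index in step 3 with $t_k\ge\eta+\log(9N)/n$. If there is none, the claim follows from $|\hat\mu-Fh|\le2$. If $Fh$ lies in all of $I_0,\ldots,I_{k^*}$, the error is at most $4C_2t_{k^*}^\alpha\le Cr_n$.

Otherwise let $I_k$, with $k\le k^*$, be the first interval that misses $Fh$. The error is then at most $8C_2t_k^\alpha$. By inequality (10), this event has probability at most $C/(nt_k^{2\alpha})$. These cases contribute at most $C\sum_k(nt_k^\alpha)^{-1}\le Cn^{-1/2}$.

*Part (c) implies part (b).* Take $\lambda=F+F'$, the list $\{\pi,\pi'\}$, the data law $\tilde P=P_{F,\pi}$ and $\eta=\mathrm{TV}(P_{F,\pi},P_{F',\pi'})$. Both pairs satisfy conditions 1 and 2, so $|Fh-F'h|\le2Cr_n$. Let $n\to\infty$ and maximize over $h$.

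*Part (b) implies part (a).* Fix a pair $(F,\pi)$, a function $g=M^{-1}h$ with $|h|\le1$, and an event $A$ with $F(A)=x$. Put $a^\circ=M^{-1}\{I_A\operatorname{sign}(g)\}$. Then
$$\int_A|g|\,dF=F(ha^\circ)\le\|a^\circ\|_1,\qquad\|a^\circ\|_2^2\le x/\varepsilon^2,\qquad|Fa^\circ|\le x.$$
Let $a$ be $a^\circ I(|a^\circ|\le1/4)$ minus its mean. Then $|a|\le1/2$, and each of $\|a\|_2^2$, $\|a-a^\circ\|_1$ and $\|Ma\|_1$ is at most $10x/\varepsilon^2$.

Consider the two laws $(1\mp a)F$, with pattern probabilities $\pi_r(1\pm a_r-|a_r|)$ for $r\in\mathcal R$. These lie in $[0,\pi_r]$, so they define mechanisms. The observed densities differ by $-2\pi_ra_r|a_r|$ on pattern $r\in\mathcal R$. On complete cases they differ by $2Ma+2a\sum_{r\in\mathcal R}\pi_r|a_r|$. The observed laws are therefore within $\|Ma\|_1+2\|a\|_2^2\le30x/\varepsilon^2$ in total variation.

The full data laws are at distance $\|a\|_1$. Part (b) now gives $\int_A|g|\,dF\le C'F(A)^\alpha$ for all $A$, with some $C'\ge1$. Take $C_0=2C'$ and $A=\{|g|>C_0t^{\alpha-1}\}$. Then $2t^{\alpha-1}F(A)\le F(A)^\alpha$, which forces $F(A)\le t$. Inequality (3) follows. ∎

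### A.4. Proof of theorem 2

For $p\ge2$ define
$$m_p=\sup_{0<b\le1}\frac{b-b^{p-1}}{1+b^p}=\sup_{\sigma\geq0}\frac{\sinh\{(1-2/p)\sigma\}}{\cosh\sigma},$$
where the second form follows from $b=e^{-2\sigma/p}$. This constant also occurs in work on the numerical index of $L_p$ (Martín and Merí, 2009). It is strictly increasing in $p$, with $m_2=0$ and $m_p<1$.

**Lemma 4.** Let $T>0$ and $\varphi(x)=x\min(|x|,T)^{p-2}$. Every square integrable random variable $\xi$ satisfies
$$E(\xi)\,E\{\varphi(\xi)\}\ge-E\{\omega(\xi)\}\tag{11}$$
for $\omega(x)=\omega_1(x)=m_p^2\,x\varphi(x)$. If $p>2$, the same holds for
$$\omega(x)=\omega_2(x)=\omega_1(x)\{1-\tfrac34I(|x|>4T/m_p^2)\}.$$

*Proof.* Among laws with a given mean, inequality (11) is linear in the law. Every integrable law is a mixture of laws with the same mean on at most two points, so it suffices to treat those. The claim is clear unless the two points have opposite signs. By symmetry, let $\xi$ take the values $x$ and $-y$, where $x\ge y>0$, with probabilities $\gamma$ and $\gamma'=1-\gamma$. Then
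$$E(\xi)E\{\varphi(\xi)\}=\big[\gamma\sqrt{x\varphi(x)}-\gamma'\sqrt{y\varphi(y)}\big]^2-\gamma\gamma'\big[\sqrt{y\varphi(x)}-\sqrt{x\varphi(y)}\big]^2 .$$
The Cauchy–Schwarz inequality gives $E\{\omega(\xi)\}\ge\gamma\gamma'\{\sqrt{\omega(x)}+\sqrt{\omega(y)}\}^2$. It is thus enough to show that
$$0\le\sqrt{y\varphi(x)}-\sqrt{x\varphi(y)}\le\sqrt{\omega(x)}+\sqrt{\omega(y)}.\tag{12}$$

Put $b=(y/x)^{1/2}$ and $b'=\{\varphi(y)/\varphi(x)\}^{1/2}\in[b^{p-1},b]$. For $\omega_1$, inequality (12) reads $0\le b-b'\le m_p(1+bb')$. This holds because $(b-b')/(1+bb')$ decreases in $b'$.

For $\omega_2$, only the case $x>4T/m_p^2$ is new. If $y\ge T$, the middle term of inequality (12) is 0. If $y<T$, it is at most $\sqrt{T\varphi(x)}\le(m_p/2)\sqrt{x\varphi(x)}=\sqrt{\omega_2(x)}$. ∎

*Part (a).* Let $|h|\le1$ and $g=M^{-1}h$. If $\varepsilon>1/2$, the map $g\mapsto(h-\sum_{r\in\mathcal R}\pi_rg_r)/\pi_{[d]}$ contracts $L_\infty(F)$ by the factor $(1-\varepsilon)/\varepsilon$. Its fixed point is $M^{-1}h$, so $|g|\le1/(2\varepsilon-1)$.

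Now let $\varepsilon<1/2$ and put $\nu=\varepsilon/(1-\varepsilon)<1$. The function $\sigma^{-1}\operatorname{arsinh}(\sqrt\nu\cosh\sigma)$ tends to infinity at 0, and to 1 from below at infinity. It therefore attains a minimum in $(0,1)$ at some $\sigma^*$. Hence $1/2<\alpha(\varepsilon)<1$. With $p=1/\{1-\alpha(\varepsilon)\}$, equation (1) says that $m_p^2=\nu$.

Apply lemma 4, with any exponent, conditionally on $L_r$ for each $r\in\mathcal R$. Since $\pi_r$ is a function of $L_r$,
$$F|\varphi(g)|\ge F\{(Mg)\varphi(g)\}\ge F\{\varepsilon\,g\varphi(g)-(1-\varepsilon)\,\omega(g)\}.\tag{13}$$
All terms are finite, because $g\in L_2(F)$ and $\varphi$ grows linearly.

First use the exponent $p'=\max(2,p-1)<p$ and $\omega_1$. With $\delta=\varepsilon-(1-\varepsilon)m_{p'}^2>0$, inequality (13) gives $\delta F\{g\varphi(g)\}\le F|\varphi(g)|$. Also $|\varphi(g)|\le(\delta/2)g\varphi(g)+(2/\delta)^{p'-1}$. Letting $T\to\infty$ yields $F|g|^{p'}\le(2/\delta)^{p'}$.

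Next use the exponent $p$ and $\omega_2$. Inequality (13) becomes
$$\tfrac34\,\varepsilon\,T^{p-2}F\{g^2I(|g|>4T/\nu)\}\le F|g|^{p-1}\le(2/\delta)^{p-1}.$$
Thus $F\{|g|I(|g|>T)\}\le CT^{1-p}$ for all $T>0$. This gives inequality (3) with $\alpha=1-1/p$.

If $\varepsilon=1/2$, apply this result with $\varepsilon'<1/2$. Because $m_p<1$ for every $p$, we have $\alpha(\varepsilon')\to1$ as $\varepsilon'\to1/2$.

*Part (b).* Consider one chain $r_1\supset\cdots\supset r_m$. Write $\pi_j=\pi_{r_j}$ and $E_j=E_F(\cdot\mid L_{r_j})$, and define
$$\Gamma_j=\Big(\pi_{[d]}+\sum_{i\le j}\pi_iE_i\Big)^{-1},\qquad e_j=\Gamma_j1.$$
We show by induction that $0<e_j\le1/\varepsilon$, which is clear for $j=0$. The operator $\Gamma_{j-1}$ is self-adjoint and commutes with multiplication by bounded functions of $L_{r_j}$. Hence $E_j\Gamma_{j-1}y=E_j(e_{j-1}y)$ for bounded $y$. Putting $b_j=\pi_jE_j\Gamma_jy$, we obtain
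$$\Gamma_jy=\Gamma_{j-1}y-b_je_{j-1},\qquad b_j=\frac{\pi_jE_j(e_{j-1}y)}{1+\pi_jE_je_{j-1}}.$$
Taking $y=1$ gives $e_j=e_{j-1}/(1+\pi_jE_je_{j-1})$, which completes the induction.

For general $y$ we have $|b_j|e_{j-1}\le\|y\|_\infty(e_{j-1}-e_j)$. The operator $Sy=y-\pi_{[d]}\Gamma_my=\pi_{[d]}\sum_jb_je_{j-1}$ therefore satisfies
$$|Sy|\le\|y\|_\infty\Big\{1-\prod_j(1+\pi_j/\varepsilon)^{-1}\Big\}\le\{1-\exp(-1/\varepsilon)\}\|y\|_\infty .$$

Partition $\mathcal R$ into two chains, with operators $S_1$ and $S_2$. By contraction, the equations $y_1=S_1(h-y_2)$ and $y_2=S_2(h-y_1)$ have a solution bounded by $\exp(1/\varepsilon)$. Put $g=(h-y_1-y_2)/\pi_{[d]}$. The definition of $S_i$ shows that $y_i$ is the sum of $\pi_rg_r$ over chain $i$. Thus $Mg=h$ and $|g|\le3\exp(1/\varepsilon)/\varepsilon$. ∎

### A.5. Proofs of theorem 3 and corollary 1

Condition 3 gives
$$\|\boldsymbol\beta-c_1c_2^{-2}\Psi(\boldsymbol\beta)-\boldsymbol\beta_0\|\le(1-c_1^2/c_2^2)^{1/2}\|\boldsymbol\beta-\boldsymbol\beta_0\|\le\varrho\|\boldsymbol\beta-\boldsymbol\beta_0\|,$$
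and projection on $\mathcal B$ does not increase the distance to $\boldsymbol\beta_0$.

The current iterate takes countably many values and is independent of the next batch, so theorem 1 applies conditionally. If $n_k\ge1$, the expected error of $\hat\Psi$ is at most $Cr_{n_k}\le C(n/n_k)r_n\le C\varrho^{-k/2}r_n$. If $n_k=0$, then $n\le C\varrho^{-k/2}$ and the same bound is trivial. Hence
$$E\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|\le\varrho^n\operatorname{diam}(\mathcal B)+Cr_n\sum_{k\ge0}\varrho^{k/2}\le Cr_n .$$

For the corollary, replace each parameter set by a $1/(Bn)$-net with at most $(3Bn)^m$ points. Some pair $(F',\pi')$ then satisfies condition 1 for the enlarged list, and its full and observed laws are within $1/n$ of the true ones. Apply theorem 1 to this pair with $\eta+1/n$ in place of $\eta$. Since $|F'h-Fh|\le2/n$, the argument above is unchanged. ∎

### A.6. Proof of theorem 4

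For $\varepsilon<1/2$, let $A,B>1$, with $A$ rational, satisfy
$$\nu=\frac{\varepsilon}{1-\varepsilon}<\frac{(A-1)(B-1)}{(A+1)(B+1)}.\tag{14}$$
The equation
$$(x-A)(x-B)=\nu(1+A)(1+B)x\tag{15}$$
then has roots $1<x_1<x_2$, with $x_1x_2=AB$. Put $\alpha'=\log(x_2)/\log(AB)<1$. Choose $d$ such that $d/(1+A)$ is an integer.

**Lemma 5.** Take $\mathcal R=\{\{1\},\ldots,\{d\}\}$. For each $t\in(0,1]$ there are four pairs, labelled $0,1,+,-$ and not involving $V$, with the following properties.

(a) $\mathrm{TV}(P^0,P^1)\le t$.

(b) $P^++P^-=2P^0$ and $\chi^2(P^+,P^0)\le t$.

(c) Under each pair, $Y=Z_1$ has a density on $[0,1]$ between $1/2$ and $3/2$.

(d) The probability of $\{Y\le\tau\}$ is the same under pairs $1,+,-$. It differs from that under pair 0 by at least $ct^{\alpha'}$, and $\tau$ lies weakly between the two values.

The constant $c>0$ does not depend on $d$ or $t$, and is locally uniform in $(A,B)$. For any $\varepsilon$, the same properties hold with $\alpha'=1$ when $d=1$ and $\mathcal R=\{\emptyset\}$.

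*Proof.* *The base pair.* Put $\rho=1/(AB)$, and let $P(G=k)=(1-\rho)\rho^k$ for $k\ge0$. Let $S$ be an independent, uniformly chosen subset of $[d]$ of size $d/(1+A)$. Put $W_j=G+I(j\in S)$, so that $G=\min_jW_j$.

Generate $Y$ from $W_1$ and independent noise so that $Y$ is uniform on $[0,1]$, $W_1$ is a function of $Y$, and
$$P(Y\le\tau\mid W_1)=\tau+\min(\tau,1-\tau)\{I(W_1=0)-P(W_1=0)\}.\tag{16}$$
To do this, split each of $[0,\tau]$ and $(\tau,1]$ into intervals of suitable lengths, one for each value of $W_1$. Let $F$ be the law of $Z=(Y,W_2,\ldots,W_d)$.

For a sequence $a=(a_k)$, we have $E(a_G\mid Z_j)=\bar a_{W_j}$, where
$$\bar a_k=(Ba_{k-1}+a_k)/(1+B),\qquad a_{-1}=a_0 .$$
Fix $H\ge3$ and put $\theta_k=\min(1,x_2^{k-H})/2$. Give pattern $\{j\}$ the probability $\pi_j=(1-\varepsilon)(1-\theta_{W_j})/d$. On functions of $G$, the information operator is
$$(Ma)_k=a_k+\frac{(1-\varepsilon)\{AB(1-\theta_k)(a_{k-1}-a_k)+(1-\theta_{k+1})(a_{k+1}-a_k)\}}{(1+A)(1+B)}.$$

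*A nearly invisible perturbation.* Define $z$ recursively by $z_0=1$ and $(Mz)_k=0$ for $k\ge0$. If all $\theta_k$ were 0, the transfer matrix of this recursion would have eigenvalues $-x_1$ and $-x_2$, by equation (15). The actual matrix at step $k$ differs from it by $O(\theta_k+\theta_{k+1})$, and $\sum_{k\le H}\theta_k\le C$. Multiplying norms in the eigenbasis gives $|z_k|\le Cx_2^k$ for $k\le H$.

Put $a_k^\circ=x_2^{-H}z_kI(k<H)$. Then $Ma^\circ$ is bounded by $C$ and vanishes outside $\{H-1,H\}$. Thus $Fa^\circ=F(Ma^\circ)=O(\rho^H)$. Obtain $a$ from $a^\circ$ by choosing $a_H$ so that $Fa=0$. We then have
$$a_0=x_2^{-H}=\rho^{H\alpha'},\qquad|a_k|\le Cx_2^{k-H}I(k\le H).$$
Also $Ma$ is bounded by $C$, has mean 0 and vanishes outside $\{H-1,H,H+1\}$.

*Factorizing the residual.* Let $(u_{H-1},u_H,u_{H+1})=(1,-B,B^2)$. Choose $u_{H-2}$ so that $Fu=0$, and set all other $u_k$ to 0. Then $|u|\le C$ and $\bar u_H=\bar u_{H+1}=0$. For a sequence $v$ supported on $\{H,H+1\}$, we have $\sum_j\pi_jv_{W_j}=\tilde v_G$, where
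$$\tilde v_k=(1-\varepsilon)\{A(1-\theta_k)v_k+(1-\theta_{k+1})v_{k+1}\}/(1+A).$$
There is such a $v$, bounded by $C$, with
$$u\tilde v=-2Ma.\tag{17}$$
Indeed, the equations at $k=H-1$ and $k=H+1$ determine $v_H$ and $v_{H+1}$. The equation at $k=H$ then follows because both sides have mean 0. For the left-hand side, this uses $\bar uv=0$.

Replace $(a,u,v)$ by $(c_0^2a,c_0u,c_0v)$, which preserves equation (17). Take $c_0>0$, independent of $H$, so small that $|a_k|+|u_k|\le1/2$ and $|\bar a_k|+|v_k|\le\theta_k$ for all $k$.

*The four pairs.* Define them as follows.

| Pair | Density relative to $F$ | Probability of pattern $\{j\}$ |
|---|---|---|
| 0 | $1+a_G$ | $\pi_j(1-\bar a_{W_j})$ |
| 1 | $1-a_G$ | $\pi_j(1+\bar a_{W_j})$ |
| $\pm$ | $1-a_G\pm u_G$ | $\pi_j(1+\bar a_{W_j}\pm v_{W_j})$ |

Each pattern probability lies in $[0,(1-\varepsilon)/d]$ everywhere, so expression (2) holds.

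On pattern $\{j\}$, the densities $p^0$, $p^1$ and $(p^++p^-)/2$ all equal $\pi_j(1-\bar a^2)$. On complete cases,
$$p^0=(1+a)\{\pi_{[d]}(1-a)+Ma\},\qquad p^1=(1-a)\{\pi_{[d]}(1+a)-Ma\}.$$
Thus $p^0-p^1=2Ma$ there, and $(p^++p^-)/2=p^1-u\tilde v=p^0$.

It follows that $\mathrm{TV}(P^0,P^1)=F|Ma|\le C\rho^H$. The function $p^+/p^0-1$ is bounded by 1 in absolute value, and vanishes unless some observed $W_j$ is at least $H-2$. Hence $\chi^2(P^+,P^0)\le C\rho^H$.

Choose the smallest $H\ge3$ with $C\rho^H\le t$, so that $\rho^H\ge ct$. Properties (a)–(c) follow. Property (d) follows from equation (16), because $u_0=0$ and $a_0=c_0^2\rho^{H\alpha'}$. All constants used are locally uniform in $(A,B)$ and free of $d$.

*The case $d=1$.* Put $f(y)=I(y\le\tau)-\tau$, $b=(1-\varepsilon)/2$ and $\delta=\sqrt t/4$. Pairs $\pm$ have densities $1\pm\delta f$ and missingness probabilities $b(1\pm\delta)$. Pairs 1 and 0 have missingness probability $b$, with densities 1 and $1-b\delta^2f/(1-b)$ respectively. Direct calculation gives $P^++P^-=2P^0$, $|p^+/p^0-1|\le4\delta$ and $\mathrm{TV}(P^0,P^1)\le\delta^2$. Properties (a)–(d) follow with $\alpha'=1$. ∎

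We now prove the theorem. By properties (c) and (d), the quantile under pair 0 is at least $ct^{\alpha'}$ away from the quantile under any mixture of pairs $1,+,-$. We bound the three terms of the rate separately.

*Outliers.* Let $\eta>0$ and use lemma 5 at level $\eta$. Put one component of pair 0 and one component of pair 1 in the list. This is possible for any $J+K\ge2$. The measure $(1-\eta)\max(P^0,P^1)$ has mass at most 1, so a single law is an $\eta$-contamination of both $P^0$ and $P^1$. The risk is therefore at least $c\eta^{\alpha'}$. This is the usual modulus argument (Donoho and Liu, 1988; Chen *et al.*, 2018).

*Number of models.* Let $m=\max(J,K)$. If $m=1$, this term is $O(n^{-1/2})$. Otherwise use lemma 5 at level $t=\min\{1,\log(m)/n\}$. We hide pairs $\pm$ in strata of $V$, following Robins and Ritov (1997) and Robins *et al.* (2009).

Let $V$ be uniform on $[0,1]$, and let $\xi_1(V),\xi_2(V),\ldots$ be the independent signs given by its binary digits. The null law uses pair 0 for every $V$. Alternative $l$, for $l=1,\ldots,m-1$, uses the pair labelled $\xi_l(V)$. Put the $m$ mechanisms, or the $m$ conditional laws, in the list.

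The likelihood ratio of alternative $l$ to the null is $1+\xi_l(V)(p^+/p^0-1)$. For $n$ observations, the $\chi^2$-divergence of the uniform mixture of alternatives from the null is therefore
$$\frac{\{1+\chi^2(P^+,P^0)\}^n-1}{m-1}\le1.$$
Their total variation distance is at most $1/2$, so the risk is at least $ct^{\alpha'}$. Finally, $\log m\ge\log(N)/2$.

*Sampling error.* Let no data be missing. Let $Y$ be uniform on $[0,\tau]$ if $V\le\tau$, and on $(\tau,1]$ otherwise. Compare the densities 1 and $1+n^{-1/2}\{I(V\le\tau)-\tau\}/2$ for $V$. They share a correct working model of either kind, and the two-point argument gives the bound $cn^{-1/2}$.

Together these give the lower bound $c(n^{-1/2}+t^{\alpha'})$, with $t$ as in the theorem. The case $d=1$ proves part (c), and also the lower bound in part (a) for $\varepsilon>1/2$.

For $\varepsilon<1/2$, take $A=B=e^{2\sigma}$ rational, with $\sigma$ near the minimizer $\sigma^*$ in equation (1). Inequality (14) holds because $\alpha(\varepsilon)<1$ implies $\sqrt\nu<\tanh\sigma^*$. The roots of equation (15) are $A\exp\{\pm2\operatorname{arsinh}(\sqrt\nu\cosh\sigma)\}$. Hence $\alpha'\to\alpha(\varepsilon)$ as $\sigma\to\sigma^*$, while $c$ stays bounded away from 0. This proves the first claim of part (b). Taking the limit proves the lower bound in part (a).

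If $\varepsilon<1/4$, inequality (14) holds with $A=2$ and $B$ large, so $d=3$ suffices. The upper bound in part (a) follows from theorems 2 and 3, with $\mathcal B=[0,1]$, $c_1=1/2$ and $c_2=3/2$. ∎
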